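# Barriers for exact polynomial generalizations of the second order cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the constraint that a vector of $m$ polynomials of degree $2d$ in $n$ variables lies pointwise in the second order cone. Kapelevich, Coey and Vielma handle a sum of squares restriction of this constraint with a self-concordant barrier of parameter $2L$, where $L=\binom{n+d}{n}$. Their restriction is conservative even for $n=1$. We give barriers for the constraint itself whose parameters are still independent of $m$. For $n=1$, an explicit Pfaffian gives the same parameter $2L$, which is optimal, at the same cost per Hessian. For every $n$ we obtain the parameter $100\binom{n+4d}{n}$, which is optimal up to an absolute constant when $m$ is large. We also show that $2L$ cannot be attained for the exact constraint when $n\ge2$ and $m\ge7$.

## 1 Introduction

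Interior point algorithms can work directly with cones of sum of squares (SOS) polynomials [17]. Kapelevich, Coey and Vielma [12] extend this approach to the constraint

$$q_1(x)\ \ge\ \|(q_2(x),\dots,q_m(x))\|\qquad\forall x .\tag{1.1}$$

They replace (1.1) by membership in the *SOS-L2* cone, which was studied earlier in [13, 16]. Their main theorem [12, Theorem 4.1] gives a barrier with parameter $2L$ for its dual. The alternative, an SOS condition on an arrow matrix, has parameter $Lm$.

The smaller parameter is paid for in accuracy. For univariate polynomials the arrow formulation is exact and the SOS-L2 formulation is not. In one univariate instance with $m=32$ in [12], the SOS-L2 formulation takes 1.6 seconds. The exact formulation takes 843 seconds and lowers the objective by 22%.

In this note we remove the restriction and keep the parameter independent of $m$. There are three results.

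The first concerns $n=1$. We show that the dual of the exact cone (1.1) is the hyperbolicity cone of an explicit Pfaffian of degree $2L$. This yields a barrier with the dimension, parameter and Hessian complexity of the SOS-L2 barrier, and no conservatism (Theorem 4.2). The same holds on an interval.

The second holds for every $n$, with $x$ ranging over any set that has nonempty interior. The exact cone has a barrier with parameter $100\binom{n+4d}{n}\le100\cdot4^nL$ (Theorem 4.6). This barrier is defined by an integral, and we do not claim efficient oracles for it.

The third is a set of lower bounds (Theorem 4.9). The first result is optimal, and the second is optimal up to an absolute constant for large $m$. For $n\ge2$ and $m\ge7$, no cone between the arrow cone and the exact cone admits the parameter $2L$.

The earlier barriers we know for the exact constraint have parameters that grow linearly in $m$. They come from arrow matrices when $n=1$, and from the universal barrier [1, 15] in general. For $n=d=1$, the exact cone is a cone of Lorentz-positive maps. Hildebrand [11] described these cones by linear matrix inequalities, first of exponential size using Clifford algebras and then of polynomial size; see [2] for recent applications. Our lifting operator uses Clifford algebras in the same way.

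The algebra behind our Pfaffian comes from vector Padé approximation. Skew-symmetric matrices of the form (4.1) appear in Graves-Morris and Jenkins [8], their Pfaffians in [7], and the connection with Clifford algebras in [19, 20]. Our contribution there is the link with the cone (1.1) and the resulting barrier. The step from hyperbolicity to self-concordance is due to Güler [10]. A different Pfaffian occurs in the universal barrier for scalar univariate polynomials computed by Faybusovich [6].

Section 2 defines and compares the cones. Section 3 constructs the lifting operator. Section 4 contains the barriers and the lower bounds, and Section 5 gives oracles for the univariate barrier. Section 6 works out an example and Section 7 concludes.

Throughout, $n,d\ge1$ and $m\ge2$. The space of polynomials of degree at most $e$ in $n$ variables is $\mathbb R[x]_{n,e}$. Its dimensions for $e=d,2d,4d$ are

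$$L=\tbinom{n+d}{n},\qquad U=\tbinom{n+2d}{n},\qquad D=\tbinom{n+4d}{n}.$$

We split $v\in\mathbb R^m$ as $(v_1,\bar v)$ and write $Q=\{v:v_1\ge\|\bar v\|\}$ for the second order cone, which is self-dual. Norms are Euclidean, and Frobenius on matrices. We set

$$J=\operatorname{Diag}(1,-1,\dots,-1),\qquad \beta(u,v)=u^\top Jv,\qquad\beta(v)=\beta(v,v),$$

and we also apply $\beta$ to vectors of polynomials and power series.

### 1.1 Barriers and sums of squares

A *logarithmically homogeneous self-concordant barrier* with parameter $\nu$ (a $\nu$-LHSCB) for a proper cone $K$ is a convex $C^3$ function $F$ on $\operatorname{int}K$ that tends to $+\infty$ at the boundary and satisfies

$$F(\tau s)=F(s)-\nu\log\tau\quad(\tau>0),\qquad |F'''(s)[h,h,h]|\le2\,(F''(s)[h,h])^{3/2}.$$

Let $\nu(K)$ be the infimum of the possible parameters. Conjugation gives $\nu(K)=\nu(K^*)$ [15, Theorem 2.4.4]. The algorithms considered in [12] need oracles for only one of $K$ and $K^*$. We use three known facts.

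**(F1)** If $P\subset\mathbb R^D$ is a proper cone, then $\Phi(f)=\log\int_{P^*}e^{-\langle y,f\rangle}dy$ is a $D$-LHSCB for $P$. This is the universal barrier [9, 15], with the constant established in [1].

**(F2)** Let $p_1,\dots,p_k\in K$, $s=\sum_jp_j\in\operatorname{int}K$ and $b>0$. If $s-bp_j\notin\operatorname{int}K$ for every $j$, then $\nu(K)\ge k/b$ [14, Theorem 5.4.1].

**(F3)** Let $M(x)$ be a real symmetric matrix of univariate polynomials of degree at most $2d$. If $M\succeq0$ on $\mathbb R$, then $M$ is a sum of terms $uu^\top$, where $u$ is a polynomial vector of degree at most $d$ [3]. If $M\succeq0$ on $[-1,1]$, then $M$ is a sum of such terms and terms $(1-x^2)uu^\top$ with $\deg u\le d-1$ [4].

## 2 Polynomial generalizations of the second order cone

Fix a set $X\subseteq\mathbb R^n$ with nonempty interior. The *exact cone* is

$$K_X=\{q\in\mathbb R[x]_{n,2d}^m:\ q(x)\in Q\ \ \forall x\in X\}.$$

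Two restrictions are considered in [12]. The SOS-L2 cone $K_{\mathrm{SOS}\ell_2}$ consists of the finite sums of vectors

$$p\circ p=(\|p\|^2,\,2p_1\bar p),\qquad p\in\mathbb R[x]_{n,d}^m .$$

The arrow cone $K_{\mathrm{Arw}}$ consists of those $q$ for which

$$q_1(x)\|y\|^2+2y_1\,\bar y^\top\bar q(x)\tag{2.1}$$

is SOS in $(x,y)\in\mathbb R^n\times\mathbb R^m$. For $q=p\circ p$, the polynomial (2.1) equals

$$(p^\top y)^2+\|y_1\bar p+p_1\bar y\|^2+\big(\|\bar p\|^2\|\bar y\|^2-(\bar p^\top\bar y)^2\big),$$

which is SOS by Lagrange's identity. Also, (2.1) is nonnegative for all $y$ exactly when $q(x)\in Q$. Hence

$$K_{\mathrm{SOS}\ell_2}\subseteq K_{\mathrm{Arw}}\subseteq K_{\mathbb R^n}\subseteq K_X .$$

By (F3), $K_{\mathrm{Arw}}=K_{\mathbb R}$ when $n=1$. The first inclusion is strict whenever $m\ge3$ (Section 6).

To treat unbounded sets, let $\hat X$ be the closure of $\{(1,x)/\|(1,x)\|:x\in X\}$ in the unit sphere. For $f\in\mathbb R[x]_{n,e}$ and $\xi\in\hat X$, we write $f(\xi)$ for the value of the degree $e$ homogenization of $f$. Since $\hat X$ is compact, $K_X$ is a proper cone with

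$$\operatorname{int}K_X=\{q:q(\xi)\in\operatorname{int}Q\ \ \forall\xi\in\hat X\},\qquad K_X^*=\operatorname{cone}\{q\mapsto w^\top q(\xi):w\in Q,\ \xi\in\hat X\}.\tag{2.2}$$

No closure is needed in (2.2), because the generators with $w_1=1$ form a compact set and all take the value one at $((1+\|x\|^2)^d,0,\dots,0)$. Similarly,

$$P_X=\{f\in\mathbb R[x]_{n,4d}:f\ge0\text{ on }X\}$$

is a proper cone. Its interior consists of the polynomials positive on $\hat X$, and $P_X^*$ is generated by the evaluations at points of $\hat X$.

Table 1 compares the formulations.

| | $K_{\mathrm{SOS}\ell_2}$ | $K_{\mathrm{Arw}}$ via SOS matrices | $K_{\mathbb R}$ (Theorem 4.2) | $K_X$ (Theorem 4.6) |
|---|---|---|---|---|
| number of variables | any | any | 1 | any |
| cone dimension | $Um$ | $Um(m+1)/2$ | $Um$ | $Um$ |
| parameter | $2L$ | $Lm$ | $2L$ | $100D$ |
| Hessian flops | $O(LU^2m^2)$ | $O(LU^2m^3)$ | $O(LU^2m^2)$ | not claimed |
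| exact | not for $m\ge3$ | for $n=1$ | yes | yes |

**Table 1.** Formulations of (1.1). The costs in the first two columns are from [12], where $m<L<U$ is assumed.

## 3 A lifting operator from Clifford algebras

In this section $n=1$, so $L=d+1$ and $U=2d+1$. Fix distinct points $t_1,\dots,t_U\in(-1,1)$. A matrix $s\in\mathbb R^{U\times m}$ with rows $s_u$ represents the functional $\langle s,q\rangle=\sum_us_u^\top q(t_u)$. Its moments are

$$c_k=\textstyle\sum_ut_u^k\,s_u\in\mathbb R^m,\qquad k=0,\dots,2d .$$

The map $s\mapsto c=(c_0,\dots,c_{2d})$ is a linear bijection.

Let $N=2^{m-1}$ and $\gamma_1=I_N$, and define the Kronecker products

$$\gamma_{i+1}=\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes(i-1)}\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes I_2^{\otimes(m-1-i)},\qquad i=1,\dots,m-1 .$$

The matrices $\gamma_2,\dots,\gamma_m$ are symmetric and traceless, square to the identity, and anticommute. So $\gamma(v)=\sum_iv_i\gamma_i$ has the eigenvalues $v_1\pm\|\bar v\|$, each $N/2$ times, and

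$$\gamma(v)\succeq0\iff v\in Q,\qquad\gamma(v)\gamma(Jv)=\beta(v)I,\qquad\det\gamma(v)=\beta(v)^{N/2},\qquad\operatorname{tr}(\gamma_i\gamma(v))=Nv_i .\tag{3.1}$$

Our lifting operator is the block Hankel matrix

$$H_d(c)=\big[\gamma(c_{j+k})\big]_{j,k=0}^{d}.$$

Its size is exponential in $m$, but it is used only in proofs.

**Lemma 3.1.** $K_{\mathbb R}^*=\{s:H_d(c)\succeq0\}$ *and* $\operatorname{int}K_{\mathbb R}^*=\{s:H_d(c)\succ0\}$.

*Proof.* For $u\in\mathbb R[x]_{1,d}^N$ with stacked coefficient vector $\mathbf u$, define $q^u$ by $q^u_i=u^\top\gamma_iu$. Then $\langle s,q^u\rangle=\mathbf u^\top H_d(c)\mathbf u$. For the first claim it therefore suffices to show that the vectors $q^u$ generate $K_{\mathbb R}$.

For $w\in Q$ we have $w^\top q^u(x)=u(x)^\top\gamma(w)u(x)\ge0$, so $q^u\in K_{\mathbb R}$. Conversely, let $q\in K_{\mathbb R}$. By (F3), $\gamma(q(x))=\sum_ju_j(x)u_j(x)^\top$ with $\deg u_j\le d$. The trace identity in (3.1) then gives $Nq=\sum_jq^{u_j}$.

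The second claim follows because $H_d(c)\succ0$ at the point with $s_u=(1,0,\dots,0)$ for all $u$. ∎

## 4 Barriers for the exact cone

Lemma 3.1 gives the barrier $-\log\det H_d(c)$, with parameter $LN$. We show that this determinant is a perfect $(N/2)$th power, which brings the parameter down to $2L$. For several variables we instead compose a barrier for $P_X$ with the quadratic map $q\mapsto\beta(q)$.

### 4.1 Univariate polynomials

Let $A_d(c)$ be the $2L\times2L$ skew-symmetric matrix with entries

$$A_d(c)_{jk}=\sum_{l=j}^{k-1}\beta(c_l,\,c_{j+k-1-l}),\qquad0\le j<k\le2d+1 .\tag{4.1}$$

Its Pfaffian $\pi_d(c)=\operatorname{Pf}A_d(c)$ is a homogeneous polynomial of degree $2L$ in $c$. The definitions also make sense for $d=0$, where $H_0(c)=\gamma(c_0)$ and $\pi_0(c)=\beta(c_0)$.

We compare $H_d$ and $A_d$ through one step of a vector continued fraction, a standard device in vector Padé approximation [19]. Suppose $\beta(c_0)\ne0$, and put $c_k=0$ for $k>2d$. Define formal power series and a new sequence $c^\sharp$ by

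$$T(z)=\sum_kc_kz^k,\qquad\rho(z)=\frac1{\beta(T(z))},\qquad R(z)=\rho(z)JT(z)=\sum_kr_kz^k,\qquad c_k^\sharp=-r_{k+2}.\tag{4.2}$$

**Lemma 4.1.** *Let $\beta(c_0)\neq0$, and let $\Gamma$ be block lower triangular with blocks $\gamma(r_{j-k})$ for $0\le k\le j\le d$. Then*

$$\Gamma H_d(c)\Gamma^\top=\begin{bmatrix}\gamma(r_0)&0\\0&H_{d-1}(c^\sharp)\end{bmatrix},\tag{4.3}$$

$$\pi_d(c)=\beta(c_0)^{2d+1}\,\pi_{d-1}(c^\sharp).\tag{4.4}$$

*Proof.* Let

$$C(z,w)=\sum_{j,k\ge0}c_{j+k}z^jw^k=\frac{wT(w)-zT(z)}{w-z},$$

and define $T^\sharp$ and $C^\sharp$ from $c^\sharp$ in the same way. Expanding term by term gives

$$\frac{wR(z)-zR(w)}{w-z}=r_0+zw\,C^\sharp(z,w).\tag{4.5}$$

By (3.1), $\gamma(R(z))$ is the inverse of $\gamma(T(z))$. Hence

$$\gamma(R(z))\,\gamma(C(z,w))\,\gamma(R(w))=\frac{w\gamma(R(z))-z\gamma(R(w))}{w-z}=\gamma(r_0)+zw\,\gamma(C^\sharp(z,w)).$$

Comparing the coefficients of $z^jw^k$ for $j,k\le d$ proves (4.3).

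For (4.4), we first find a generating function for $A_d(c)$. The coefficient of $z^jw^k$ in $\beta(C)$ is $\sum_{a\le j,\,b\le k}\beta(c_{a+b},c_{j+k-a-b})$. After cancellation, the coefficient of $z^jw^k$ in $(w-z)\beta(C)$ is therefore

$$\sum_{l=0}^{k-1}\beta(c_l,c_{j+k-1-l})-\sum_{l=0}^{j-1}\beta(c_l,c_{j+k-1-l}).$$

This equals $A_d(c)_{jk}$ for all $j,k\le2d+1$.

Next, $\beta(R(z))=\rho(z)$, and so

$$\begin{aligned}\beta\big(wR(z)-zR(w)\big)&=w^2\rho(z)+z^2\rho(w)-2zw\,\rho(z)\rho(w)\,\beta(T(z),T(w))\\&=\rho(z)\rho(w)\,\beta\big(wT(w)-zT(z)\big).\end{aligned}$$

Put $\rho_0=\beta(r_0)=1/\beta(c_0)$ and $\alpha(z)=\rho_0-2z^2\beta(r_0,T^\sharp(z))$. Dividing the last identity by $w-z$ and using (4.5), we obtain

$$\begin{aligned}\rho(z)\rho(w)\,(w-z)\beta(C)&=(w-z)\,\beta(r_0+zwC^\sharp)\\&=w\alpha(z)-z\alpha(w)+z^2w^2\,(w-z)\beta(C^\sharp).\end{aligned}\tag{4.6}$$

Let $B$ be the matrix of coefficients of $z^jw^k$ in (4.6), for $0\le j,k\le2d+1$. The left side shows that $B=SA_d(c)S^\top$, where $S$ is lower triangular with all diagonal entries equal to $\rho_0$. Thus $\operatorname{Pf}B=\rho_0^{2d+2}\pi_d(c)$.

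The right side shows that the only nonzero entry in row $0$ of $B$ is $B_{01}=\rho_0$. It also shows that deleting rows and columns $0$ and $1$ leaves $A_{d-1}(c^\sharp)$. Expanding along row $0$ gives $\operatorname{Pf}B=\rho_0\,\pi_{d-1}(c^\sharp)$, and (4.4) follows. ∎

**Theorem 4.2.** *For $n=1$ and every $m\ge2$, the function*

$$F(s)=-\log\pi_d(c)=-\tfrac12\log\det A_d(c)\tag{4.7}$$

*is a $2L$-LHSCB for $K_{\mathbb R}^*=K_{\mathrm{Arw}}^*$.*

*Proof.* We claim that $H_d(c)\succ0$ implies $\pi_d(c)>0$ and

$$\det H_d(c)=\pi_d(c)^{N/2}.\tag{4.8}$$

For $d=0$ this follows from (3.1). Let $d\ge1$. Since $\gamma(c_0)\succ0$, we have $\beta(c_0)>0$, so Lemma 4.1 applies and $\det\Gamma=\beta(c_0)^{-(d+1)N/2}$. By (4.3), $H_{d-1}(c^\sharp)\succ0$ and

$$\det H_d(c)=\beta(c_0)^{(2d+1)N/2}\det H_{d-1}(c^\sharp).$$

The claim now follows from (4.4) by induction. Both sides of (4.8) are polynomials and they agree on a nonempty open set, so (4.8) holds for all $c$.

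By Lemma 3.1, $\pi_d$ is positive on $\operatorname{int}K_{\mathbb R}^*$ and vanishes on the boundary. So $F$ is a smooth barrier, and it is logarithmically homogeneous with parameter $2L$.

Let $H_d(c)\succ0$ and let $h$ be any direction in moment coordinates. The polynomial $t\mapsto\det(H_d(c)+tH_d(h))$ has only real roots, because $H_d(h)$ is symmetric. By (4.8), the same is true of $t\mapsto\pi_d(c+th)$. We can therefore write

$$\pi_d(c+th)=\pi_d(c)\prod_{j=1}^{2L}(1+t\lambda_j)$$

with real, possibly zero, $\lambda_j$. The second and third derivatives of $F$ in this direction are $\sum_j\lambda_j^2$ and $-2\sum_j\lambda_j^3$. Hence $F$ is convex, and self-concordance follows from $|\sum_j\lambda_j^3|\le(\sum_j\lambda_j^2)^{3/2}$. ∎

The experiments in [12] use weighted cones on a box. For $n=1$ these have the following exact counterpart.

**Corollary 4.3.** *Let $\tilde c_k=c_k-c_{k+2}$ for $k=0,\dots,2d-2$. Then $-\log\pi_d(c)-\log\pi_{d-1}(\tilde c)$ is a $2U$-LHSCB for $K_{[-1,1]}^*$.*

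*Proof.* With the interval case of (F3), the proof of Lemma 3.1 shows that $K_{[-1,1]}$ is generated by the $q^u$ with $\deg u\le d$ and the $(1-x^2)q^u$ with $\deg u\le d-1$. Its dual is therefore given by $H_d(c)\succeq0$ and $H_{d-1}(\tilde c)\succeq0$. Both matrices are positive definite when every $s_u=(1,0,\dots,0)$. The proof of Theorem 4.2 covers degree zero as well, so we may add the two barriers. The parameter is $2(d+1)+2d=2U$. ∎

### 4.2 Multivariate polynomials

Now let $n$ and $X$ be arbitrary, and let $\Phi$ be the barrier (F1) for $P_X$. Given $f_0\in\operatorname{int}P_X$, let $y$ be a random point of $P_X^*$ with density proportional to $e^{-\langle y,f_0\rangle}$. Differentiation under the integral gives

$$\Phi'(f_0)[f]=-\mathbb E\langle y,f\rangle,\qquad\Phi''(f_0)[f,g]=\operatorname{Cov}(\langle y,f\rangle,\langle y,g\rangle).\tag{4.9}$$

The map $q\mapsto\beta(q)$ is not concave with respect to $P_X$, so the composition rule used in [12] does not apply. The next lemma takes the place of concavity. We write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$.

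**Lemma 4.4.** *Let $f_1,f_2\in\mathbb R[x]_{n,4d}$ satisfy $4f_0f_2\le f_1^2$ on $\hat X$, and let $Y_i=\langle y,f_i\rangle$. Then $4\,\mathbb EY_2^+\le\operatorname{Var}Y_1$.*

*Proof.* Let $\sigma\subseteq P_X^*$ be a cone generated by $D$ linearly independent evaluations, at points $\xi_1,\dots,\xi_D\in\hat X$. Conditioned on $y\in\sigma$, we have

$$\langle y,f\rangle=\sum_{a=1}^D\tau_a\frac{f(\xi_a)}{f_0(\xi_a)},$$

where the $\tau_a$ are independent exponential variables with mean and variance one. Consequently

$$4\,\mathbb E[Y_2^+\mid\sigma]\le4\sum_a\frac{f_2(\xi_a)^+}{f_0(\xi_a)}\le\sum_a\frac{f_1(\xi_a)^2}{f_0(\xi_a)^2}=\operatorname{Var}[Y_1\mid\sigma].\tag{4.10}$$

Take a dense sequence in $\hat X$, and let $C_k$ be the cone generated by the evaluations at its first $k$ points. For large $k$, this polyhedral cone is full dimensional and can be triangulated into cones $\sigma$ of the above form. Average (4.10) over the triangulation. The law of total variance gives

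$$4\,\mathbb E[Y_2^+\mid C_k]\le\operatorname{Var}[Y_1\mid C_k].$$

The increasing union of the $C_k$ is convex and dense in $P_X^*$, so it contains $\operatorname{int}P_X^*$. All moments of $y$ are finite, and dominated convergence completes the proof. ∎

We also need a standard moment comparison, which we prove to fix the constant.

**Lemma 4.5.** *If a real random variable $Y$ has a log-concave density, then $\sqrt{\operatorname{Var}Y}\le2\,\mathbb E|Y|$.*

*Proof.* Let $W\ge0$ have a log-concave density. Its tail $G(a)=\Pr(W>a)$ is log-concave [18] and $G(0)=1$, so $G(a+b)\le G(a)G(b)$. Integrating over $a,b\ge0$ gives $\mathbb EW^2\le2(\mathbb EW)^2$.

Let $\mu$ be the median of $Y$. Apply this inequality to $|Y-\mu|$ conditioned on $Y>\mu$, and then conditioned on $Y<\mu$. Each event has probability $1/2$, so $\mathbb E[((Y-\mu)^\pm)^2]\le4(\mathbb E(Y-\mu)^\pm)^2$. Adding the two bounds gives

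$$\operatorname{Var}Y\le\mathbb E(Y-\mu)^2\le4(\mathbb E|Y-\mu|)^2\le4(\mathbb E|Y|)^2.$$

The last step holds because the median minimizes mean absolute deviation. ∎

**Theorem 4.6.** *For all $n,d,m$ and every $X\subseteq\mathbb R^n$ with nonempty interior, the function*

$$F(q)=50\,\Phi\big(q_1^2-q_2^2-\dots-q_m^2\big)$$

*is a $100D$-LHSCB for $K_X$. Moreover, $D\le4^nL$.*

*Proof.* By (2.2), $\beta$ maps $\operatorname{int}K_X$ into $\operatorname{int}P_X$, and it maps the boundary of $K_X$ into the boundary of $P_X$. So $F$ is a smooth barrier. It is logarithmically homogeneous with parameter $50\cdot2D$.

Fix $q\in\operatorname{int}K_X$ and a direction $h$. Write

$$\beta(q+th)=f_0+tf_1+t^2f_2,\qquad f_0=\beta(q),\quad f_1=2\beta(q,h),\quad f_2=\beta(h).$$

The form $\beta$ has only one positive eigenvalue. Hence $\beta(u)\beta(v)\le\beta(u,v)^2$ whenever $\beta(u)>0$, and so $4f_0f_2\le f_1^2$ on $\hat X$.

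Let $\psi(t)=\Phi(\beta(q+th))$. Let $Y_1,Y_2$ be as in Lemma 4.4, and put $a=\sqrt{\operatorname{Var}Y_1}$. The chain rule and (4.9) give

$$\psi''(0)=a^2-2\,\mathbb EY_2^++2\,\mathbb EY_2^-,\qquad\psi'''(0)=\Phi'''(f_0)[f_1,f_1,f_1]+6\operatorname{Cov}(Y_1,Y_2).$$

Lemma 4.4 says that $4\,\mathbb EY_2^+\le a^2$. This yields two lower bounds:

$$\psi''(0)\ge a^2/2,\qquad\psi''(0)\ge2\,\mathbb E|Y_2| .\tag{4.11}$$

In particular, $F$ is convex.

The density of $y$ is log-concave, so $Y_2$ either vanishes identically or has a log-concave density [18]. By Lemma 4.5 and (4.11), $\sqrt{\operatorname{Var}Y_2}\le\psi''(0)$. Self-concordance of $\Phi$, the Cauchy–Schwarz inequality and (4.11) now give

$$|\psi'''(0)|\le2a^3+6a\,\psi''(0)\le10\sqrt2\,\psi''(0)^{3/2}.$$

Since $10\sqrt2=2\sqrt{50}$, the function $F$ is self-concordant. Finally, $D/L=\prod_{i=1}^n\frac{4d+i}{d+i}\le4^n$. ∎

As $D\le2^nU$, this improves on the parameter $Um$ of the universal barrier of $K_X$ whenever $m>100\cdot2^n$.

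### 4.3 Lower bounds

We use (F2) through the following routine consequence.

**Lemma 4.7.** *If a proper cone $K$ has nonempty faces $G_0\subsetneq G_1\subsetneq\dots\subsetneq G_k$, then $\nu(K)\ge k$. In particular, this bound holds if there are pairs $(\phi_j,q^j)\in K^*\times K$, $j=1,\dots,k$, with*

$$\phi_i(q^j)=0\quad(i<j),\qquad\phi_j(q^j)>0 .\tag{4.12}$$

*Proof.* We may assume $G_k=K$. Choose $p_j\in G_j\setminus G_{j-1}$ with $p_k\in\operatorname{int}K$, and fix $\delta>0$. Since $G_{j-1}$ is a face, $\sum_{i<j}p_i-\delta p_j\notin K$, and this stays true under any positive rescaling of the $p_i$.

Because $K$ is closed, we can shrink $p_2,p_3,\dots,p_k$ in turn so that $\sum_{i\ne j}p_i-\delta p_j\notin K$ for every $j$. Then (F2) gives $\nu(K)\ge k/(1+\delta)$, and we let $\delta\to0$.

Under (4.12), the faces $\{q\in K:\phi_1(q)=\dots=\phi_j(q)=0\}$, $j=0,\dots,k$, are strictly decreasing. ∎

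**Lemma 4.8.** *Let $p\in\mathbb R[x]_{n,d}^k$, and let $M:\mathbb R^{k\times k}\to\mathbb R^{m-1}$ be linear with operator norm at most one. Then $(\|p\|^2,M(pp^\top))\in K_{\mathrm{Arw}}$.*

*Proof.* With $V=M^*\bar y$, the polynomial (2.1) equals

$$\|y_1p+Vp\|^2+\big(\|p\|^2\|V\|^2-\|Vp\|^2\big)+\|p\|^2\big(\|\bar y\|^2-\|V\|^2\big).$$

The second term is SOS by Lagrange's identity, applied to each row of $V$. The last factor of the third term is a positive semidefinite quadratic form in $\bar y$. ∎

The grid in part (c) below is the one used by di Dio and Kummer [5] to bound Carathéodory numbers of scalar moment cones.

**Theorem 4.9.** *Let $K\subseteq K_X$ be a proper cone.*

*(a) If $K\supseteq K_{\mathrm{SOS}\ell_2}$, then $\nu(K)\ge2L$. For $n=1$, we have $\nu(K_{\mathbb R})=2L$ and $\nu(K_{[-1,1]})=2U$.*

*(b) Suppose $K\supseteq K_{\mathrm{Arw}}$. If $n\ge2$ and $m\ge7$, then $\nu(K)\ge2L+1$. If $m>U$, then $\nu(K)\ge U+1>(n+2)L/2$.*

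*(c) If $m>U$, then $D/7\le\nu(K_X)\le100D$.*

*Proof.* After an affine change of variables, $X$ contains the $L$ nonnegative integer points with coordinate sum at most $d$. Call them $\alpha_1,\dots,\alpha_L$. They are unisolvent for $\mathbb R[x]_{n,d}$. Let $l_1,\dots,l_L$ be their Lagrange polynomials.

(a) For $a=1,\dots,L$ and each choice of sign, take the pair

$$\phi(q)=q_1(\alpha_a)\pm q_2(\alpha_a),\qquad l_a^2\,(1,\pm1,0,\dots,0)\in K_{\mathrm{SOS}\ell_2}.\tag{4.13}$$

These $2L$ pairs satisfy (4.12) in any order, so $\nu(K)\ge2L$. Theorem 4.2 gives equality for $K_{\mathbb R}$.

The subspace $q_3=\dots=q_m=0$ meets the interior of $K_{[-1,1]}$, so barriers restrict to it. In the coordinates $q_1\pm q_2$, this section is a product of two copies of the cone of polynomials nonnegative on $[-1,1]$. In each copy, the multiples of $(1+x)^j$ form strictly decreasing faces for $j=0,\dots,U$. Lemma 4.7 gives $\nu(K_{[-1,1]})\ge2U$, and Corollary 4.3 gives equality.

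(b) Let $1\le k\le L$ and $p=(l_1,\dots,l_k)$, and let $E$ be the span of $\{p(x)p(x)^\top:x\in X\}$. Its dimension $r$ equals the dimension of the span of the polynomials $l_al_b$ with $a,b\le k$. We show that $m>r$ implies

$$\nu(K)\ge2(L-k)+r+1 .\tag{4.14}$$

Identify $E$ isometrically with $\mathbb R^r\subseteq\mathbb R^{m-1}$, and let $v(x)$ be the image of $p(x)p(x)^\top$. Then $\|v\|=\|p\|^2$. Choose $z_1,\dots,z_r\in X$ such that the $v(z_j)$ are linearly independent. Let $\Pi_j$ be the orthogonal projection onto the span of $v(z_1),\dots,v(z_{j-1})$. By Lemma 4.8,

$$q^j=(\|p\|^2,\Pi_jv)\in K_{\mathrm{Arw}},\qquad j=1,\dots,r+1 .$$

Define $\phi_i(q)=\beta(q^{r+1}(z_i),q(z_i))$ for $i\le r$, and $\phi_{r+1}(q)=q_1(z_1)$. These functionals are nonnegative on $K_X$. For $i\le r$,

$$\phi_i(q^j)=\|v(z_i)\|^2-\|\Pi_jv(z_i)\|^2 ,$$

which is zero for $i<j$ and positive for $i=j$. Also $\phi_{r+1}(q^{r+1})>0$. Every $q^j$ vanishes at $\alpha_a$ for $a>k$. We may therefore list the $2(L-k)$ pairs (4.13) with $a>k$ first and these $r+1$ pairs afterwards. The list satisfies (4.12), which proves (4.14).

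Taking $k=L$ gives $r=U$ and $\nu(K)\ge U+1$. Here

$$\frac UL=\prod_{i=1}^n\frac{2d+i}{d+i}\ge\prod_{i=1}^n\frac{2+i}{1+i}=\frac{n+2}2.$$

For $n\ge2$, take $k=3$, with $\alpha_1,\alpha_2,\alpha_3$ the origin and the first two unit vectors. Put $\sigma=x_1+\dots+x_n$. Up to scalars, $l_1,l_2,l_3$ are $\prod_{j=2}^d(\sigma-j)$ times $\sigma-1$, $x_1$ and $x_2$. These three affine functions are linearly independent, so their six pairwise products are linearly independent too. Thus $r=6$, and (4.14) gives $\nu(K)\ge2L+1$.

(c) The upper bound is Theorem 4.6. For the lower bound, choose a grid $Z=Z_1\times\dots\times Z_n\subset X$ with $|Z_i|=2d$, and let $g_i=\prod_{\zeta\in Z_i}(x_i-\zeta)$.

Take $p$ and $v$ as in (b) with $k=L$. The components $v_1,\dots,v_U$ form a basis of $\mathbb R[x]_{n,2d}$. After a rotation of $\mathbb R^U$, we may assume that $v_1,\dots,v_n$ have the same span as $g_1,\dots,g_n$. Let

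$$q=(\|p\|^2,v_{n+1},\dots,v_U,0,\dots,0),\qquad\text{so that}\qquad\beta(q)=v_1^2+\dots+v_n^2 .$$

We have $q_1>0$ on $\hat X$, since the entries of $p$ form a basis of $\mathbb R[x]_{n,d}$. The homogenized $g_i$ have no common zero at infinity. So $q\in K_X$, and $q(\xi)$ lies on the boundary of $Q$ exactly at the points that represent $Z$.

By (2.2), the face of $K_X^*$ exposed by $q$ is then generated by the finitely many functionals $h\mapsto\beta(q(z),h(z))$, $z\in Z$. Its dimension $e$ is the rank of the map $h\mapsto\beta(q,h)|_Z$. We have $\mathbb R[x]_{n,4d}=\sum_{j=1}^Uv_j\,\mathbb R[x]_{n,2d}$, and $v_1,\dots,v_n$ vanish on $Z$. The image of this map therefore contains the restriction to $Z$ of every polynomial of degree at most $4d$.

Monomials with all exponents below $2d$ are linearly independent on $Z$. For each $i$, exactly $U$ monomials of degree at most $4d$ are divisible by $x_i^{2d}$. Hence $e\ge D-nU$. A pointed polyhedral cone of dimension $e$ has a chain of faces of dimensions $0,1,\dots,e$. Lemma 4.7 now gives

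$$\nu(K_X)=\nu(K_X^*)\ge D-nU .$$

Finally,

$$\frac DU=\prod_{i=1}^n\frac{4d+i}{2d+i}\ge\prod_{i=1}^n\frac{4+i}{2+i}=\frac{(n+3)(n+4)}{12}\ge\frac{7n}6 .$$

The last inequality is equivalent to $(n-3)(n-4)\ge0$, which holds for every integer $n$. Thus $D-nU\ge D/7$. ∎

## 5 Implementation details

We describe oracles for the barrier (4.7). None of them forms $H_d(c)$. An initial interior point is given by $s_u=(1,0,\dots,0)$ for all $u$.

**Lemma 5.1.** *Membership in $\operatorname{int}K_{\mathbb R}^*$ can be checked in $O(LU^2m)$ arithmetic operations. The gradient and Hessian of (4.7) can be computed in $O(LU^2m^2)$ operations.*

*Proof.* By (4.3), $H_d(c)\succ0$ if and only if $c_0\in\operatorname{int}Q$ and $H_{d-1}(c^\sharp)\succ0$. Truncated series arithmetic gives the required terms of $c^\sharp$ from (4.2) in $O(U^2m)$ operations. Repeating this $d$ times reduces the check to $L$ tests of membership in $\operatorname{int}Q$.

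For the derivatives, let $a(x)=(1,x,\dots,x^{2d+1})^\top$ and define

$$a_u=a(t_u),\qquad a_{uv}=\frac{a(t_v)-a(t_u)}{t_v-t_u}\ \ (u\ne v),\qquad a_{uu}=a'(t_u),\qquad b_{u,i}=J_{ii}\sum_vs_{v,i}\,a_{uv}.$$

Write $a\wedge b=ab^\top-ba^\top$. For $j<k$, the $(j,k)$ entry of $a_u\wedge a_{uv}$ is $\sum_{l=j}^{k-1}t_u^lt_v^{j+k-1-l}$, which is symmetric in $u$ and $v$. So $A=A_d(c)$ satisfies

$$A=\sum_{u,v}\beta(s_u,s_v)\,a_u\wedge a_{uv}=\sum_{u,i}s_{u,i}\,a_u\wedge b_{u,i},\qquad\frac{\partial A}{\partial s_{u,i}}=2\,a_u\wedge b_{u,i}.$$

Let $\omega(a,b)=a^\top A^{-1}b$, which is a skew-symmetric form. Differentiating $-\frac12\log\det A$ gives

$$\frac{\partial F}{\partial s_{u,i}}=2\,\omega(a_u,b_{u,i}),$$

$$\frac{\partial^2F}{\partial s_{u,i}\,\partial s_{v,j}}=2J_{ij}\,\omega(a_u,a_{uv})+4\,\omega(a_u,a_v)\,\omega(b_{u,i},b_{v,j})+4\,\omega(a_u,b_{v,j})\,\omega(a_v,b_{u,i}).$$

Forming the $b_{u,i}$, the matrices $A$ and $A^{-1}$, and all products $A^{-1}a_u$ and $A^{-1}b_{u,i}$ takes $O(LU^2m)$ operations. Each of the $U^2m^2$ Hessian entries then needs a fixed number of inner products of length $2L$. ∎

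The monomials in $a(x)$ may be replaced by any basis of $\mathbb R[x]_{1,2d+1}$, such as the Chebyshev basis. This changes $A$ by a fixed congruence, and $-\frac12\log\det A$ by an additive constant.

## 6 Example

We quantify the conservatism of the SOS-L2 cone on an envelope problem that can be analyzed by hand. For $m\ge3$, consider

$$\min\ \lambda:\qquad\big(\lambda(1+x_1^2)^d,\ \operatorname{Re}(1+\mathrm ix_1)^{2d},\ \operatorname{Im}(1+\mathrm ix_1)^{2d},\ 0,\dots,0\big)\in K .$$

For $d=\lambda=1$, this is the vector given in [12] in support of the conjecture that $K_{\mathrm{SOS}\ell_2}\subsetneq K_{\mathrm{Arw}}$ for general $n$ and $d$. The optimal value is $1$ for $K=K_{\mathbb R^n}$. It is also $1$ for $K=K_{\mathrm{Arw}}$, because only one variable occurs.

Suppose instead that the vector equals $\sum_jp^j\circ p^j$. Substitute $x=(\tan\theta,0,\dots,0)$ and multiply by $\cos^{2d}\theta$. The vector becomes $(\lambda,\cos2d\theta,\sin2d\theta,0,\dots,0)$, and the components of $\cos^d\theta\;p^j$ become real trigonometric polynomials of degree at most $d$.

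Let $\eta_k$ be the vector, indexed by $j$, of the coefficients of $e^{\mathrm id\theta}$ in component $k$. Comparing coefficients of $e^{2\mathrm id\theta}$ gives $|\eta_1^\top\eta_2|=|\eta_1^\top\eta_3|=1/4$. Averaging the first component over $\theta$ and using the Cauchy–Schwarz inequality, we find

$$\lambda\ge2\big(\|\eta_1\|^2+\|\eta_2\|^2+\|\eta_3\|^2\big)\ge2\|\eta_1\|^2+\frac1{4\|\eta_1\|^2}\ge\sqrt2 .$$

So the SOS-L2 formulation overestimates the optimal value by a factor of at least $\sqrt2$, for every $n$ and $d$.

## 7 Conclusions

For univariate polynomials, on the line or on an interval, the exact second order cone constraint can be handled with the dimension, barrier parameter and Hessian complexity of its SOS-L2 restriction. The parameters we obtain are optimal. We have not tested the numerical behavior of the oracles.

For several variables and $m>U$, the optimal parameter of the exact cone lies between $D/7$ and $100D$. For fixed $n$ it is therefore of order $L$, although it exceeds $2L$ when $n\ge2$. It remains open whether a parameter of this order can be combined with practical oracles for $n\ge2$.
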